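# A Sharp Factor-Two Barrier for Margin-aware Domain Adaptation of Separable Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The margin-aware bound of Dhouib, Redko and Lartizien contains an alignment term that depends on the classifier, which suggests using unlabeled target data to choose that classifier. We determine the worst-case value of doing so when both domains lie in the unit ball and one halfspace separates both with margin $\gamma$. Suppose that the best value of the bound is at most a constant $b\le 1/4$. A support vector machine trained only on the source then has target error at most $2b$. We prove that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm improves this guarantee by any fixed amount, whatever the form of its predictor. Under the randomized Exponential Time Hypothesis, the same is true of algorithms that query $\gamma^{-2}/\mathrm{polylog}(1/\gamma)$ target labels and run in time exponential in that number. Both thresholds are optimal up to the logarithmic factors. To any fixed accuracy, time $2^{O(\gamma^{-2})}$ times a polynomial gives error $b$ without target labels, and $O(\gamma^{-2})$ labels give error zero.

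## 1. Introduction

In unsupervised domain adaptation (DA), a learner receives labeled data from a source domain and unlabeled data from a target domain, and must classify the latter. One option is to ignore the target data and train on the source. Adaptation methods are meant to improve on this baseline.

On the theoretical side, the classical bound of Ben-David et al. (2010) adds to the source error a divergence that does not depend on the classifier. For a fixed representation, its minimizer is therefore the baseline itself. The bounds of Zhang et al. (2019) and Dhouib et al. (2020) use alignment terms that do depend on the classifier, so their minimizers make use of the target sample.

On the algorithmic side, such terms are handled by adversarial training (Ganin et al., 2016; Zhang et al., 2019) or replaced by optimal transport costs (Courty et al., 2017). In particular, Dhouib et al. (2020) relax their non-convex bound to a transport bound, and derive an algorithm for linear classifiers from the relaxation. This raises the question of how much of the original guarantee a better relaxation, or any other efficient method, could keep.

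We answer this question for noiseless problems separable with margin $\gamma$, where supervised learning is easy and any difficulty comes from adaptation. Let $B^*$ be the best value of the margin-aware bound. Our contributions are the following.

1. We observe that the source-only large-margin classifier has target margin violation rate at most $2B^*$. We prove that the factor two is optimal for all polynomial-time learners unless $\mathrm{NP}=\mathrm{RP}$. In particular, when the bound promises a classifier with error $1/4$, it is hard to beat random guessing by a constant.
2. Under the randomized Exponential Time Hypothesis, the barrier persists for learners that have both $\gamma^{-2}/\mathrm{polylog}(1/\gamma)$ target label queries and time exponential in that number.
3. We show that both resource bounds are tight up to logarithmic factors, and we determine the best guarantee beyond each of them.

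Section 2 gives the setting and earlier work. Section 3 states the results, and Section 4 describes the hard problems. Complete proofs are in the supplementary material after the references.

## 2. Preliminary Knowledge

### 2.1. Problem setup and notations

Let $\mathcal S,\mathcal T$ be distributions on $\mathcal X\times\{-1,1\}$ with marginals $\mathcal D_\mathcal S,\mathcal D_\mathcal T$. Let $\mathcal H,\mathcal H'$ be classes of functions $\mathcal X\to[-1,1]$. The ramp loss $l^{\rho,\beta}$ equals $1$ below $\rho$, equals $0$ above $\rho+\beta$, and is affine in between. For a domain $\mathcal P$, put

$$\epsilon_\mathcal P^{\rho,\beta}(h,h')=\mathbb E_{\mathcal P}\, l^{\rho,\beta}(h(\mathbf x)h'(\mathbf x)),\qquad \epsilon^\rho_\mathcal P(h)=\mathbb P_{\mathcal P}[yh(\mathbf x)<\rho].$$

For $\rho,\beta>0$ and $\rho+\beta<\alpha<1$, Theorem 1 of Dhouib et al. (2020) states that $\epsilon^\rho_\mathcal T(h)\le U(h)+\lambda_\alpha$, where

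$$U(h)=\epsilon_\mathcal S^{(\rho+\beta)/\alpha}(h)+\sup_{h'\in\mathcal H'}\left|\epsilon_\mathcal S^{\rho,\beta}(h,h')-\epsilon_\mathcal T^{\rho,\beta}(h,h')\right|,$$

$$\lambda_\alpha=\inf_{f\in\mathcal H'}\ \epsilon^0_\mathcal T(f)+\epsilon^0_\mathcal S(f)+\mathbb P_{\mathcal S}[|f(\mathbf x)|<\alpha].$$

They assume that the members of $\mathcal H'$ vanish with probability zero, but Appendix A shows that this is not needed. Our benchmark is

$$B^*=\inf_{h\in\mathcal H}U(h)+\lambda_\alpha .$$

Except in Proposition 1, $\mathcal X$ is the Euclidean unit ball, and $\mathcal H=\mathcal H'$ consists of the linear functions of norm at most one. A problem $(\mathcal S,\mathcal T)$ is **$\gamma$-separable**, for $0<\gamma<1/2$, if some $f\in\mathcal H'$ satisfies $yf(\mathbf x)\ge\gamma$ almost surely on both domains. Our results hold for every choice of parameters with

$$\alpha\le\gamma,\qquad \rho+\beta\le\alpha\gamma, \tag{1}$$

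for instance $\alpha=\gamma$ and $\rho=\beta=\gamma^2/2$. On separable problems $\lambda_\alpha=0$, so $B^*$ does not depend on the target labels.

A learner receives $\gamma$, $\mathcal S$ and $\mathcal D_\mathcal T$. The distributions are finitely supported and are listed explicitly with rational entries, using $N$ bits in total. The learner may also be allowed to query target labels adaptively. It returns an arbitrary **predictor** $p:\operatorname{supp}\mathcal D_\mathcal T\to[0,1]$, which predicts $+1$ at $\mathbf x$ with probability $p(\mathbf x)$. We write $\operatorname{err}(p)$ for its target misclassification probability.

**Definition 1.** A *$(b,e)$-learner* is a randomized algorithm that, on every $\gamma$-separable problem with $B^*\le b$, returns $p$ with $\operatorname{err}(p)\le e$ with probability at least $2/3$.

Lower bounds in this model also apply to learners that only see samples, and to learners that change the representation.

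The randomized Exponential Time Hypothesis (rETH) says that 3-SAT has no bounded-error algorithm running in time $2^{o(n)}$. By sparsification, $n$ may count both variables and clauses (Impagliazzo et al., 2001). We abbreviate

$$Q_C(\gamma)=\gamma^{-2}/\log_2^C(1/\gamma).$$

### 2.2. Background on hardness results

Ben-David & Urner (2012) and Hanneke & Kpotufe (2019) prove statistical limits on adaptation. On the computational side, Chandrasekaran et al. (2024) show that the discrepancy distance is hard to compute, and Kalai & Kanade (2021) relate learning with abstention under shift to reliable learning. These computational results concern evaluating or certifying risk. They do not prevent a learner from predicting as well as a bound promises without ever evaluating it.

In supervised learning, finding a halfspace with error noticeably below $1/2$ is NP-hard even when a nearly perfect one exists (Feldman et al., 2009; Guruswami & Raghavendra, 2009). With margin $\gamma$, constant-factor approximation by a halfspace takes time $2^{(1/\gamma)^{2-o(1)}}$ under rETH (Diakonikolas et al., 2019). These results restrict the form of the output. For unrestricted predictors, time $2^{\tilde O(1/\gamma)}$ suffices at fixed accuracy (Shalev-Shwartz et al., 2011), and hardness results rely on average-case or lattice assumptions (Daniely, 2016; Tiegel, 2023). All of these lower bounds need label noise. Ours need neither label noise nor a restriction on the predictor.

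Our proofs borrow several ideas. Encoding Label Cover by linear equations goes back to Arora et al. (1997). Turning badly violated equations into pairs of examples that a halfspace cannot tell apart is due to Feldman et al. (2009) and Guruswami & Raghavendra (2009). Solving SAT by selecting the satisfiable one of two formulas is Selman's (1979) argument. Recovering an encoded witness from a weak prediction of it follows Kumar & Sivakumar (1999).

## 3. Limits on Attaining the Margin-aware Bound

### 3.1. The source-only guarantee

We start with the baseline, for arbitrary classes and distributions.

**Proposition 1.** *If $g$ minimizes $\epsilon_\mathcal S^\alpha$ over $\mathcal H'$, then $\epsilon^\rho_\mathcal T(g)\le 2B^*$.*

*Proof idea.* On the target, both $g$ and the ideal joint hypothesis are close to any $h$ with small $U(h)$. The rest is a triangle inequality. □

On a separable problem, such a $g$ is found by the hard-margin support vector machine (SVM), which minimizes $\|\mathbf g\|_2^2$ subject to $y\langle\mathbf g,\mathbf x\rangle\ge\gamma$ on the source. This takes polynomial time (Kozlov et al., 1980). So the SVM is a $(b,2b)$-learner that never looks at the target.

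### 3.2. Hardness of improving on the source-only classifier

**Theorem 1.** *Fix rationals $0<b\le1/4$ and $0<\zeta<2b$. Unless $\mathrm{NP}=\mathrm{RP}$, no $(b,2b-\zeta)$-learner without queries runs in time $\operatorname{poly}(N,1/\gamma)$. Under rETH, there is $C=C(b,\zeta)$ such that none runs in time $2^{Q_C(\gamma)}\operatorname{poly}(N)$.*

*Proof idea.* Two formulas, exactly one of which is satisfiable, define two parts of the target. The source labels can be reversed only on the part that belongs to the satisfiable formula. A learner with error below $2b$ must depart from them more often on that part, and so identifies it. □

In this construction a few target labels would reveal the answer. Our main result shows that the barrier survives almost as many labels as are needed to learn the target from scratch.

**Theorem 2.** *Fix $b,\zeta$ as in Theorem 1. Under rETH, there is $C=C(b,\zeta)$ such that no $(b,2b-\zeta)$-learner both makes at most $Q_C(\gamma)$ target label queries and runs in time $2^{Q_C(\gamma)}\operatorname{poly}(N)$.*

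*Proof idea.* We use one pair of parts for each bit of an encoded satisfying assignment. A decodable probabilistically checkable proof (PCP) lets all parts share the same coordinates, which keeps the margin large. We try every sequence of answers to the queries and list-decode the resulting predictions. □

Consequently, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time relaxation of the alignment term yields a guarantee $cB^*$ with a constant $c<2$. This includes relaxations based on optimal transport.

The same construction strengthens the supervised lower bound of Diakonikolas et al. (2019) from constant-factor approximation to weak learning.

**Corollary 1.** *Assume rETH and fix $0<\zeta<1/4$. For some $C$, no algorithm running in time $2^{Q_C(\gamma)}\operatorname{poly}(N)$ distinguishes the following two cases for an explicit labeled distribution on the unit ball: some $f\in\mathcal H$ has $\gamma$-margin violation rate at most $\zeta$; or every halfspace has error at least $1/2-\zeta$.*

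### 3.3. Optimality of the thresholds

**Theorem 3.** *Let $0<\zeta<1$ be rational and $m=\lceil 9/(\zeta\gamma)^2\rceil$. The following hold for $\gamma$-separable problems.*

*(a) With $m$ queries and time $\operatorname{poly}(N,m)$, one can achieve error at most $\zeta$ with probability at least $2/3$.*

*(b) With no queries and time $2^{O(m)}\operatorname{poly}(N)$, one can achieve error at most $B^*+\zeta$ with probability at least $2/3$.*

*(c) For rational $b$ with $\zeta<b\le1/2$, there is $c>0$ such that no $(b,b-\zeta)$-learner makes at most $c\gamma^{-2}$ queries, whatever its running time.*

*Proof idea.* Part (a) is the usual margin bound. For (b), we enumerate the possible labels of a target sample and return a center of the resulting classifiers. Similar uses of enumeration and of centers appear in Ben-David & Simon (2000) and Cortes et al. (2019). Part (c) hides independent random bits in the target labels. □

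*Table 1.* Best guaranteed target error on separable problems with $B^*\le b\le 1/4$, up to a fixed accuracy $\zeta<b$. Constants depend on $b$ and $\zeta$, and polynomial factors are omitted. The lower bound in the first row assumes rETH.

| Target labels | Time | Error |
|---|---|---|
| from $0$ to $Q_C(\gamma)$ | from polynomial to $2^{Q_C(\gamma)}$ | $2b$ |
| from $0$ to $c\gamma^{-2}$ | $2^{C'\gamma^{-2}}$ or more | $b$ |
| $C'\gamma^{-2}$ | polynomial | $0$ |

## 4. Construction of the Hard Problems

Throughout this section, $\eta\in(0,1/4)$ is a rational constant.

### 4.1. Domains generated by collinear triples

Let $R\ge3$ and $k\ge1$ be integers. Consider a finitely supported random triple of integer vectors

$$\mathbf z_j=\mathbf z_0-j\mathbf s,\qquad j=0,1,2,$$

with $\|\mathbf z_j\|_1\le R$ and with coordinate $1$ along a basis vector $\mathbf e_0$. Set

$$J=\left\lceil \lceil\log_4(3R)\rceil/\eta\right\rceil,\qquad W=\left\lceil\sqrt{9+4k}\right\rceil,\qquad \gamma=\frac1{2^JRW}.$$

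Independently of the triple, draw a uniform sign $\sigma$, a uniform $i\in\{1,\dots,J\}$ and a uniform $j\in\{1,2\}$. A source example is $(\sigma2^{-i}\mathbf z_0/R,\ \sigma)$, and a target point is $\sigma2^{-i}\mathbf z_j/R$.

Call a $0/1$ vector $\mathbf w$ **admissible** if it has at most $k$ ones, $\langle\mathbf w,\mathbf e_0\rangle=0$, and $\langle\mathbf w,\mathbf z_0\rangle\ge0$ almost surely. It defines two linear classifiers,

$$f_\mathbf w=(\mathbf e_0+2\mathbf w)/W,\qquad h_\mathbf w=(3\mathbf e_0+2\mathbf w)/W.$$

Let $\mathcal T_\mathbf w$ be the target labeled by the sign of $f_\mathbf w$.

**Lemma 1.** *There is a nondecreasing $\Psi:\mathbb R\to[0,1]$ with the following properties. For an admissible $\mathbf w$ and any vector $\mathbf h'$, put $t_j=\langle\mathbf h',\mathbf z_j\rangle$, $\chi_j=\operatorname{sgn}h_\mathbf w(\mathbf z_j)$ and*

$$G=\Psi(\chi_0t_0)-\tfrac12\Psi(\chi_1t_1)-\tfrac12\Psi(\chi_2t_2).$$

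*(a) The problem $(\mathcal S,\mathcal T_\mathbf w)$ is $\gamma$-separable.*

*(b) We have $h_\mathbf w\in\mathcal H$ and $U(h_\mathbf w)\le2\eta+\sup_{\mathbf h'}|\mathbb E\,G|$.*

*(c) Always $|G|\le1$. If $\mathbf s=0$, then $G=0$. If $\langle\mathbf w,\mathbf z_0\rangle=0$ and $\langle\mathbf w,\mathbf s\rangle=1$, then $|G|\le\frac12+\eta$.*

*Proof idea.* Averaging over the scale $2^{-i}$ makes bounded positive factors almost irrelevant. In the last case of (c), $\chi_0t_0/3$ is a convex combination of $\chi_1t_1$ and $\chi_2t_2$. □

This last case explains the factor two. The true labeling $f_\mathbf w$ reverses both target points. The classifier $h_\mathbf w$ reverses only one, and is charged only half of their mass.

### 4.2. Hiding the reversible triples

A **test system** consists of a vertex set $V$, an alphabet $\Sigma$ of size $q$, and an explicit distribution over tests $\tau=(u,v,\Lambda,\pi)$. Here $u\ne v$ are vertices, $\Lambda\subseteq\Sigma$ and $\pi:\Lambda\to\Sigma$. An assignment $A:V\to\Sigma$ **passes** $\tau$ if $A(u)\in\Lambda$ and $A(v)=\pi(A(u))$. Put

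$$K=\lceil(2/\eta)\ln(1/\eta)\rceil,\qquad\delta=\eta/K^2,\qquad M=\lceil(2q^2+1)/\eta\rceil. \tag{2}$$

Note that $\delta$ does not depend on $q$. By adding unused symbols, we may assume $q\ge K\ge2$.

We work with orthonormal vectors $\mathbf e_0$ and $\mathbf e_{u,a}$, for $u\in V$ and $a\in\Sigma$. Given a test $\tau$, define

$$\mathbf s=\sum_{a\in\Lambda}\mathbf e_{u,a},\qquad \mathbf r_c=\mathbf e_{v,c}-\sum_{a\in\pi^{-1}(c)}\mathbf e_{u,a}\quad(c\in\Sigma),$$

$$\mathbf z_0=\mathbf e_0+\sum_{c\in\Sigma}\kappa_c\mathbf r_c+\sum_{o\in\{u,v\}}\sum_{a\in\Sigma}\theta_{o,a}\kappa_{o,a}\mathbf e_{o,a}. \tag{3}$$

The $\kappa$'s are uniform on $\{1,\dots,M\}$, the $\theta$'s are Bernoulli with mean $\eta/2$, and all are independent. The resulting triple satisfies $\|\mathbf z_j\|_1\le1+4qM+2q\le R:=7qM$.

**Lemma 2.** *Let $\mathcal F$ be a set of tests such that every assignment $A$ has $\mathbb P[\tau\in\mathcal F\text{ and }A\text{ passes }\tau]\le\delta$. Then, for every vector $\mathbf h'$, every nondecreasing $\Psi:\mathbb R\to[0,1]$ and $j\in\{1,2\}$,*

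$$\left|\mathbb E\left[\mathbf 1_{\tau\in\mathcal F}\big(\Psi(\langle\mathbf h',\mathbf z_0\rangle)-\Psi(\langle\mathbf h',\mathbf z_j\rangle)\big)\right]\right|\le3\eta.$$

*Proof idea.* Either the largest coordinates of $\mathbf h'$ describe an assignment that passes the test, or the noise in (3) hides the shift by $\mathbf s$. □

### 4.3. From predictors to tests

Given a partial assignment $A$, call a test **true** if $A(u)$ is defined and lies in $\Lambda$, and **false** otherwise. The system is **split** if, for some such $A$:

- $A$ passes every true test;
- the true tests have probability $1/2$;
- the set $\mathcal F$ of false tests satisfies the hypothesis of Lemma 2.

**Proposition 2.** *Fix $b,\zeta$ as in Theorem 1, let $\eta=\zeta/13$, and fix $q$. In polynomial time, one can map a test system to an input $(\gamma,\mathcal S,\mathcal D_\mathcal T)$ with $\gamma^{-2}=\Theta(|V|)$, and map any predictor for this input to numbers $\phi(\tau)\in[0,1]$. If the system is split, the input comes from a $\gamma$-separable problem with $B^*\le b$, on which $\operatorname{err}(p)\le2b-\zeta$ implies*

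$$\mathbb E[\phi(\tau)\mid\tau\text{ true}]-\mathbb E[\phi(\tau)\mid\tau\text{ false}]\ge\eta. \tag{4}$$

*Proof idea.* True tests contribute half of their mass to the alignment term, and false tests contribute almost nothing. The number $\phi(\tau)$ is the rate at which $p$ reverses the source label on $\tau$. □

## 5. Conclusion and Future Perspectives

For separable linear problems, and under rETH, a source-only SVM has the best worst-case guarantee in terms of $B^*\le 1/4$ until the learner has nearly $\gamma^{-2}$ target labels or time exponential in nearly $\gamma^{-2}$. This worst-case statement is compatible with the empirical gains reported by Dhouib et al. (2020). It shows that explaining such gains requires assumptions beyond separability and a small value of their bound. Identifying those assumptions remains open, as does removing the logarithmic factors from Theorem 2.

# Supplementary Material

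## A. Proof of Proposition 1

Let $h\in\mathcal H$ and $h'\in\mathcal H'$. If $yh\ge(\rho+\beta)/\alpha$ and $yh'\ge\alpha$ at an example, then $hh'\ge\rho+\beta$ and the ramp loss vanishes there. Hence

$$\epsilon_\mathcal S^{\rho,\beta}(h,h')\le\epsilon_\mathcal S^{(\rho+\beta)/\alpha}(h)+\epsilon_\mathcal S^\alpha(h').$$

It follows that

$$\mathbb P_\mathcal T[hh'<\rho]\le\epsilon_\mathcal T^{\rho,\beta}(h,h')\le U(h)+\epsilon_\mathcal S^\alpha(h'). \tag{5}$$

Also, $yf<\alpha$ implies $yf<0$ or $|f|<\alpha$, so

$$\inf_{f\in\mathcal H'}\ \epsilon^\alpha_\mathcal S(f)+\epsilon^0_\mathcal T(f)\le\lambda_\alpha. \tag{6}$$

Let $f\in\mathcal H'$, and suppose that $hf\ge\rho$ and $yf\ge0$ at an example. Since $\rho>0$, the numbers $y,f,h$ are nonzero and have the same sign. Since $|f|\le1$, we get $yh\ge\rho$. With (5) and (6), this recovers $\epsilon^\rho_\mathcal T(h)\le U(h)+\lambda_\alpha$.

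If moreover $hg\ge\rho$, then $yg\ge\rho$, because $|h|\le1$. Applying (5) to both $f$ and $g$ gives

$$\epsilon_\mathcal T^\rho(g)\le2U(h)+\epsilon_\mathcal S^\alpha(g)+\epsilon_\mathcal S^\alpha(f)+\epsilon_\mathcal T^0(f).$$

Now use $\epsilon_\mathcal S^\alpha(g)\le\epsilon_\mathcal S^\alpha(f)$, take infima over $h$ and $f$, and apply (6). □

## B. Proofs for Section 4

### B.1. Proof of Lemma 1

(a) All data points, and the vectors $f_\mathbf w,h_\mathbf w$, have Euclidean norm at most one. The numbers $Wf_\mathbf w(\mathbf z_j)$ and $H_j:=Wh_\mathbf w(\mathbf z_j)$ are odd integers. For $j=0$ they are positive, by admissibility. Thus $f_\mathbf w$ has margin at least $\gamma$ on both domains, and $h_\mathbf w$ has margin at least $\gamma$ on the source.

(b) By (1), the source term of $U(h_\mathbf w)$ is zero. Let $\psi=1-l^{\rho,\beta}$ and

$$\Psi(t)=\frac1J\sum_{i=1}^J\psi\left(\frac{4^{-i}t}{R^2W}\right).$$

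This function is nondecreasing with values in $[0,1]$. The difference $\Psi(4t)-\Psi(t)$ telescopes, so its absolute value is at most $1/J$. By monotonicity and the choice of $J$,

$$|\Psi(ct)-\Psi(t)|\le\eta\qquad\text{for all }t\in\mathbb R\text{ and }1\le c\le3R. \tag{7}$$

At the point $\sigma2^{-i}\mathbf z_j/R$, the product $h_\mathbf wh'$ equals $4^{-i}H_jt_j/(R^2W)$. Therefore

$$\epsilon_\mathcal T^{\rho,\beta}(h_\mathbf w,h')-\epsilon_\mathcal S^{\rho,\beta}(h_\mathbf w,h')=\mathbb E\left[\Psi(H_0t_0)-\tfrac12\Psi(H_1t_1)-\tfrac12\Psi(H_2t_2)\right].$$

Since $1\le|H_j|\le3R$, inequality (7) shows that this is within $2\eta$ of $\mathbb E\,G$.

(c) The first two assertions are immediate. In the last case $H_j=3-2j$, so $(\chi_0,\chi_1,\chi_2)=(1,1,-1)$. Collinearity gives

$$t_0/3=\tfrac23t_1+\tfrac13(-t_2).$$

Thus $\Psi(t_0/3)$ lies between $\Psi(t_1)$ and $\Psi(-t_2)$, and so is within $1/2$ of their average. Finally, $|\Psi(t_0)-\Psi(t_0/3)|\le\eta$ by (7). □

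### B.2. Proof of Lemma 2

Write $h'_{u,a}=\langle\mathbf h',\mathbf e_{u,a}\rangle$. For each vertex $u$, let $\mathcal L_u$ consist of $K$ symbols with the largest values of $|h'_{u,a}|$. Call a test *covered* if some $a\in\Lambda\cap\mathcal L_u$ has $\pi(a)\in\mathcal L_v$.

Assign to each vertex an independent uniform element of its list. This assignment passes each covered test with probability at least $K^{-2}$. Hence the covered tests in $\mathcal F$ have total probability at most $K^2\delta=\eta$.

Now fix an uncovered test. Put $s=\langle\mathbf h',\mathbf s\rangle$ and $t_0=\langle\mathbf h',\mathbf z_0\rangle$. It suffices to show, conditionally on this test, that

$$|\mathbb E[\Psi(t_0)-\Psi(t_0-js)]|\le2\eta. \tag{8}$$

This is trivial if $s=0$, so assume $s\ne0$.

By averaging, there is $c\in\Sigma$ with $\big|\sum_{a\in\pi^{-1}(c)}h'_{u,a}\big|\ge|s|/q$. There is then $a\in\pi^{-1}(c)$ with $|h'_{u,a}|\ge|s|/q^2$. Since $q\ge2$, one of the following cases holds.

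- We have $|\langle\mathbf h',\mathbf r_c\rangle|\ge|s|/q^2$.
- We have $|h'_{v,c}|\ge|s|/q^2$. The test is uncovered, so $a\notin\mathcal L_u$ or $c\notin\mathcal L_v$. Hence one of $u,v$ has $K$ coordinates of absolute value at least $|s|/q^2$. With probability at least $1-(1-\eta/2)^K\ge1-\eta$, one of the corresponding $\theta$'s equals $1$.

In both cases, with probability at least $1-\eta$ over the $\theta$'s, some variable $\kappa$ appears in $t_0$ with a coefficient of absolute value at least $|s|/q^2$. Condition on all the other variables. Then $t_0$ is uniform on an arithmetic progression with $M$ terms, and any interval of length $2|s|$ contains at most $2q^2+1$ of them. By (2), $t_0$ lies in any fixed interval of that length with probability at most $2\eta$.

Finally, write $\Psi(t)=\int_0^1\mathbf 1[\Psi(t)>x]\,dx$. Each set $\{t:\Psi(t)>x\}$ is a half-line, the empty set or $\mathbb R$. Its indicator differs at $t_0$ and $t_0-js$ only when $t_0$ lies in a fixed interval of length $j|s|\le2|s|$. Integrating over $x$ proves (8). □

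### B.3. Proof of Proposition 2

Let $b_0=b-6\eta$, so that $0<b_0<1/4$. With probability $4b_0$, draw a test and then the triple (3). Otherwise take $\mathbf z_0=\mathbf e_0$ and $\mathbf s=0$. Build the domains as in Section 4.1, with $k=|V|$.

The numbers $M,R,J$ are constants, and each test generates a constant number of points. So the input can be written down in polynomial time, and $\gamma^{-2}=\Theta(|V|)$. Given $p$, let $\phi(\tau)$ be the probability that its prediction at a target point differs from $\sigma$, conditionally on the test $\tau$ being drawn. This is also computable in polynomial time.

Suppose that the system is split by $A$. Let $\mathbf w=\sum_u\mathbf e_{u,A(u)}$, where the sum runs over the domain of $A$.

- On a true test, $\langle\mathbf w,\mathbf s\rangle=1$ and $\langle\mathbf w,\mathbf r_c\rangle=0$ for all $c$. Call the draw *clean* if $\theta_{u,A(u)}=\theta_{v,A(v)}=0$. This has probability at least $1-\eta$, and it implies $\langle\mathbf w,\mathbf z_0\rangle=0$.
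- On a false test, $\langle\mathbf w,\mathbf s\rangle=0$ and $\langle\mathbf w,\mathbf r_c\rangle\in\{0,1\}$ for all $c$.

In every case $\langle\mathbf w,\mathbf z_0\rangle\ge0$. Thus $\mathbf w$ is admissible, and $(\mathcal S,\mathcal T_\mathbf w)$ is $\gamma$-separable.

*The value of the bound.* Fix $\mathbf h'$. Draws without a test have $G=0$. True tests have total probability $2b_0$. By Lemma 1(c), their contribution to $\mathbb E\,G$ has absolute value at most

$$2b_0\left(\tfrac12+2\eta\right)\le b_0+\eta.$$

On false tests all $\chi_j$ equal $1$, so by Lemma 2 their contribution has absolute value at most $3\eta$. Lemma 1(b) now gives

$$B^*\le U(h_\mathbf w)\le b_0+6\eta=b.$$

*The error of a predictor.* On a false test, the target label is $\sigma$. On a clean draw of a true test, $Wf_\mathbf w(\mathbf z_j)=1-2j<0$ for $j=1,2$, so the target label is $-\sigma$. Writing $\Delta$ for the left side of (4), we obtain

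$$\operatorname{err}(p)\ge2b_0(1-\eta-\Delta)\ge2b-\tfrac{25}2\eta-2b_0\Delta.$$

If $\operatorname{err}(p)\le2b-13\eta$, then $2b_0\Delta\ge\eta/2$. Since $2b_0\le1/2$, this gives $\Delta\ge\eta$. □

## C. Proofs of the hardness results

### C.1. Results used

A *projection constraint* on two distinct vertices $u,v$ requires that $A(v)=\pi(A(u))$, for a given map $\pi$ between their alphabets. It is a test in which $\Lambda$ is the whole alphabet of $u$. Theorem 1 and Corollary 1 use only Fact 1. Theorem 2 uses Facts 2–4.

**Fact 1** (Bafna et al., 2024, Theorem 1.2). For every $\delta>0$ there are constants $q,C_0$ and a polynomial-time map from 3-SAT formulas of size $n$ to systems of projection constraints, of size at most $n\log^{C_0}n$ and with alphabets of size at most $q$. If the formula is satisfiable, some assignment satisfies all constraints. Otherwise, every assignment satisfies at most a $\delta$ fraction of them.

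The next fact is the quasi-linear two-query decodable PCP, a notion due to Dinur & Harsha (2013). Its soundness says that decoded symbols agree with a short list of accepted words. We state only the case of a single accepted word.

**Fact 2** (Gur et al., 2025). For every $\delta>0$ there are constants $q,C_0$ and a polynomial-time algorithm with the following behavior. Its input is a Boolean circuit of size $n$ with $L$ input bits. It outputs at most $n\log^{C_0}n$ vertices, with alphabets of size at most $q$. For each $t\le L$, it also outputs a distribution $\mathcal P_t$ over projection constraints $e=(u,v,\pi)$, with maps $D_{t,e}$ from the alphabet of $u$ to $\{0,1\}$. Suppose that the circuit accepts exactly one word $\omega$. For uniform $t$ and $e\sim\mathcal P_t$:

- some assignment $A$ satisfies $e$ and has $D_{t,e}(A(u))=\omega_t$, with probability one;
- for every assignment $A$, the probability that $e$ is satisfied and $D_{t,e}(A(u))\ne\omega_t$ is at most $\delta$.

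**Fact 3** (list-decodable codes; Guruswami & Sudan, 2000). For every $\nu>0$ there are binary encodings $\operatorname{Enc}$ of $n$-bit messages, computed by polynomial-time constructible circuits of size $n\operatorname{polylog}n$. Given any word, one can list in polynomial time all messages whose encodings agree with it on at least a $1/2+\nu$ fraction of positions.

One may take a Reed–Solomon code of small constant rate, encoded by fast multipoint evaluation, and concatenate it with a binary linear code of relative distance close to $1/2$. We may also assume that $\operatorname{Enc}(a)$ begins with $a$. To arrange this, prepend $a$ to $\lceil2/\nu\rceil$ copies of its encoding for the parameter $\nu/2$.

**Fact 4** (Valiant & Vazirani, 1986). Let $X\subseteq\{0,1\}^n$ be nonempty. Choose $r$ uniformly in $\{2,\dots,n+1\}$, and choose a map $\{0,1\}^n\to\{0,1\}^r$ from a pairwise independent family. With probability $\Omega(1/n)$, exactly one element of $X$ is mapped to zero.

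We use affine Toeplitz maps, which have circuits of size $n\operatorname{polylog}n$ by fast polynomial multiplication.

In each proof below, $\eta$ determines $\delta$ through (2), and $\delta$ then determines $q$. For a formula of size $n$, we add isolated vertices so that $|V|=\lceil n\log^{C_1}n\rceil$ for a suitable constant $C_1$. Taking $C=C_1+1$ and using $\gamma^{-2}=\Theta(|V|)$, we have

$$N=\operatorname{poly}(n),\qquad Q_C(\gamma)=O(n/\log n). \tag{9}$$

A simulated learner is stopped if it exceeds its budget of time or queries. An invalid output is replaced by an arbitrary predictor.

### C.2. Proof of Theorem 1

Let $\eta=\zeta/13$. Given two formulas of size at most $n$, apply Fact 1 to each, on disjoint vertex sets. Form a test system by choosing one formula uniformly and then one of its constraints uniformly.

Suppose that exactly one formula is satisfiable. Let $A$ satisfy all of its constraints and be undefined elsewhere. Then $A$ splits the system, and the true tests are those of the satisfiable formula.

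Run the learner on the input from Proposition 2, and select the formula whose tests have the larger mean of $\phi$. By (4), this is the satisfiable formula with probability at least $2/3$. A majority vote over $O(\log n)$ runs reduces the failure probability to $1/(3n)$.

To solve 3-SAT, fix the variables one at a time, applying this selection to the two restrictions of the current formula. Accept if the final assignment satisfies the original formula. When both restrictions are satisfiable, either choice is correct. So a satisfiable formula is accepted with probability at least $2/3$, and an unsatisfiable formula is never accepted.

A polynomial-time learner would therefore give $\mathrm{NP}=\mathrm{RP}$. By (9), a learner running in time $2^{Q_C(\gamma)}\operatorname{poly}(N)$ would solve 3-SAT in time $2^{O(n/\log n)}$, contradicting rETH. □

### C.3. Proof of Theorem 2

Let $\eta=\zeta/13$, and let $F$ be a formula of size $n$. Choose a hash function on its assignments as in Fact 4, and take the code of Fact 3 with $\nu=\eta/2$.

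Build a circuit that reads an assignment $a$ from the beginning of its input $\omega\in\{0,1\}^L$. It accepts if $\omega=\operatorname{Enc}(a)$, the assignment $a$ satisfies $F$, and $a$ hashes to zero. This circuit has size $n\operatorname{polylog}n$. If $F$ is satisfiable, then with probability $\Omega(1/n)$ the circuit accepts exactly one word $\omega$. Assume that this happens.

*The test system.* Apply Fact 2. Draw a uniform $t\le L$, a constraint $e=(u,v,\pi)\sim\mathcal P_t$ and a uniform bit $i$. The test is

$$(u,v,\Lambda,\pi|_\Lambda),\qquad\Lambda=D_{t,e}^{-1}(i).$$

For the assignment in the first item of Fact 2, this test is true exactly when $i=\omega_t$, and in that case it is passed. An assignment that passes a false test satisfies $e$ and decodes the wrong bit, which has probability at most $\delta$. Hence the system is split.

*Simulating the queries.* Build the input of Proposition 2 and draw the learner's random coins. With these coins fixed, run the learner once for each of the $2^{\lfloor Q_C(\gamma)\rfloor}$ possible sequences of answers. One of the runs receives the true target labels. So with probability at least $2/3$, some run returns a predictor satisfying (4).

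*Decoding.* For such a predictor, let $\phi_{t,i}$ be the mean of $\phi$ given $t$ and $i$. Then (4) reads

$$\frac1L\sum_{t=1}^L(\phi_{t,\omega_t}-\phi_{t,1-\omega_t})\ge\eta.$$

For $x\in[-1,1]$, let $\omega^x$ be the word whose $t$-th bit is $1$ exactly when $\phi_{t,1}-\phi_{t,0}>x$. If $x$ is uniform, then

$$\mathbb P[\omega^x_t=\omega_t]=\tfrac12+\tfrac12(\phi_{t,\omega_t}-\phi_{t,1-\omega_t}).$$

There are at most $L+1$ distinct words $\omega^x$. One of them therefore agrees with $\omega$ on at least a $1/2+\eta/2$ fraction of positions, and list-decoding it recovers $a$.

The algorithm list-decodes all these words for all runs, and accepts if it finds an assignment satisfying $F$. It never accepts an unsatisfiable formula. After $O(n)$ independent repetitions, it accepts a satisfiable formula with probability at least $2/3$. By (9), its running time is

$$2^{2Q_C(\gamma)}\operatorname{poly}(n)=2^{O(n/\log n)},$$

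which contradicts rETH. □

### C.4. Proof of Corollary 1

Take a rational $\eta\in(0,\zeta/2]$ and apply Fact 1 to one formula. Draw a uniform constraint and the triple (3). Output $(\mathbf z_0/R,+1)$ or $(\mathbf z_1/R,-1)$ with equal probability. Set $\gamma=1/(RW)$ with $k=|V|$, so that again $\gamma^{-2}=\Theta(|V|)$.

If the formula is satisfiable, define $\mathbf w$ from a satisfying assignment of the constraints, as in Appendix B.3. Every test is true, and $f_\mathbf w$ has margin $\gamma$ on every clean draw. Its margin violation rate is thus at most $\eta$.

If the formula is unsatisfiable, apply Lemma 2 with $\mathcal F$ the set of all tests and $\Psi$ a step function. It shows that every halfspace has error at least $1/2-3\eta/2\ge1/2-\zeta$.

By (9), distinguishing the two cases in the stated time would contradict rETH. □

## D. Proof of Theorem 3

**(a)** Draw $m$ target points and query their labels. We use the following margin bound (Mohri et al., 2018, Chapter 5). With probability at least $2/3$, every $g\in\mathcal H'$ with margin at least $\gamma$ on the sample satisfies

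$$\mathbb P_\mathcal T[yg(\mathbf x)\le0]\le\frac2{\gamma\sqrt m}+\sqrt{\frac{\ln3}{2m}}\le\zeta. \tag{10}$$

Such a $g$ exists by separability, and the SVM finds one.

**(b)** Draw the same sample without querying its labels. For each of its $2^m$ labelings, use the SVM to look for $g\in\mathcal H'$ with margin at least $\gamma$ on both the source and the labeled sample. Let $\mathcal G$ be the set of classifiers found. With probability at least $2/3$, the member $g^*$ obtained from the true labeling satisfies (10).

Let $\operatorname{dis}(p,g)$ be the probability on the target that the prediction of $p$ differs from $\operatorname{sgn}g$, with $\operatorname{sgn}0=1$. This quantity is affine in $p$. A linear program of size $2^{O(m)}\operatorname{poly}(N)$ therefore finds $p$ minimizing $\max_{g\in\mathcal G}\operatorname{dis}(p,g)$.

Every $g\in\mathcal G$ has $\epsilon^\alpha_\mathcal S(g)=0$. By (5), for any $h\in\mathcal H$, the predictor $\operatorname{sgn}h$ disagrees with each $g\in\mathcal G$ with probability at most $U(h)$. So the optimum of the program is at most $B^*$, and

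$$\operatorname{err}(p)\le\operatorname{dis}(p,g^*)+\zeta\le B^*+\zeta.$$

**(c)** Let $\eta=\zeta/5$ and $b_0=b-3\eta$. Use Section 4.1 in $\mathbb R^{k+1}$, with $R=3$ and $\mathbf z_0=\mathbf e_0$. With probability $2b_0$, take $\mathbf s=\mathbf e_t$ for a uniform $t\in\{1,\dots,k\}$. Otherwise take $\mathbf s=0$. Then $\gamma^{-2}=\Theta(k)$, and every $0/1$ vector supported on the coordinates $1,\dots,k$ is admissible.

Apply Lemma 1(b) and (c) to $\mathbf e_1+\dots+\mathbf e_k$. Since $U$ does not depend on the target labels, every problem $(\mathcal S,\mathcal T_\mathbf w)$ satisfies

$$B^*\le2\eta+2b_0\left(\tfrac12+\eta\right)\le b.$$

Now choose an admissible $\mathbf w$ uniformly at random. The learner's input does not depend on $\mathbf w$. Target points with index $t$ have label $\sigma$ if $w_t=0$ and label $-\sigma$ if $w_t=1$. So each query reveals at most one coordinate of $\mathbf w$.

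Suppose that the learner makes at most $\eta k$ queries, and condition on its coins and on the answers. The unrevealed coordinates remain independent and uniform. The errors of its predictor on the corresponding indices are therefore independent variables in $[0,1]$ with mean $1/2$, and there are at least $(1-\eta)k$ of them.

By Chebyshev's inequality, their sum is at least $(1-2\eta)k/2$ with probability at least $1-1/(\eta^2k)$. In that event,

$$\operatorname{err}(p)\ge b_0(1-2\eta)\ge b-4\eta>b-\zeta.$$

For large $k$, the learner thus fails with probability greater than $1/3$ on some $\mathcal T_\mathbf w$. Choosing $c$ so that $c\gamma^{-2}\le\eta k$ for all $k$ completes the proof. □
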